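# Local Steps with Gaussian Masking: Near-Optimal Communication under Average Similarity in the Non-Convex Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated optimization with local steps, biased client selection and intermittent availability, when client gradients are similar only on average. Let $T=L\Delta/\varepsilon^2$ be the iteration count of gradient descent, and let $\beta=\delta_1+\delta_2/\varepsilon^2$ measure heterogeneity. The recent PP-EFLS guarantee requires at least order $T$ communication rounds, however small $\beta$ is. So do the guarantees for minibatch SGD and SCAFFOLD. Under the same assumptions, we show that sufficiently many local steps with added Gaussian noise reduce this to $\widetilde O(1+T\min\{1,r\beta\})$ rounds. Here $r$ is at most the dimension $d$, and can be taken to be a bound on the Hessian trace divided by $L$. We also prove a lower bound for all randomized algorithms. For $d=\widetilde\Omega(T)$ and sufficiently many clients, the two results give the optimal round complexity $\widetilde\Theta(1+T\min\{1,d\beta\})$.

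## 1 Introduction

In federated learning, a server and $M$ clients solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{m=1}^M f_m(x),\tag{1}$$

where only client $m$ can query $f_m$. Two restrictions on communication shape the problem.

**Partial participation.** The server usually hears from few clients, and the rule that chooses them may be biased. Clients may also fail to compute. The PP-EFLS method (Anonymous, 2026) handles both effects. It accumulates the omitted gradients and collects them from all clients at the end of each epoch.

**Communication number.** Local steps are meant to replace communication by computation. The PP-EFLS theorem, however, requires a stepsize inversely proportional to the number of local steps. A whole epoch is then guaranteed no more progress than one gradient step.

The obstacle is that similarity is assumed only on average. At each fixed point, most clients have an accurate gradient. But a client chooses its own iterates, and may move to a point where it is the exception. We remove this obstacle by adding enough noise that the trajectory reveals little about which client produced it.

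## 2 Related Work

**Local Steps.** Under average gradient similarity, the non-convex bounds for Local SGD (Koloskova et al., 2020) contain a term of order $L\Delta/\varepsilon^2$ rounds. The same term appears for minibatch SGD, SCAFFOLD (Karimireddy et al., 2020) and momentum methods (Cheng et al., 2024), which need no similarity.

Known improvements over minibatch SGD use more structure. Examples are convexity with uniform gradient similarity (Woodworth et al., 2020), a small weak-convexity constant (Luo et al., 2025), and uniform Hessian similarity (Patel et al., 2022; Tovmasyan et al., 2026). Patel et al. (2022) also prove a lower bound for zero-respecting algorithms. Its heterogeneity term becomes trivial once the gradient dissimilarity is below $\varepsilon$, which is where our gain occurs.

**Partial Participation and Client Weighting.** The closest work is PP-EFLS, which adds local steps to the PPBC method of Bylinkin et al. (2025). We adopt its assumptions and its constraint on client weights. Wang & Ji (2022) and Xiang et al. (2026) treat other participation patterns, including non-stationary availability, which we do not cover.

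**Techniques.** Using noise to control adaptively chosen queries comes from adaptive data analysis (Dwork et al., 2015). Comparing noisy gradient chains in relative entropy is standard for Langevin methods (Dalalyan, 2017; Raginsky et al., 2017). The Hessian trace also replaces dimension in private optimization (Ma et al., 2022).

Our lower bound uses the chains, random rotations and bounded reparametrization of Carmon et al. (2020), and the smoothed progress indicator of Arjevani et al. (2023). Withholding different links from different clients goes back to Arjevani & Shamir (2015). Recognizing a client through a small correlation is inspired by fingerprinting (Bun et al., 2014). Peng et al. (2026) hide chain directions across the components of a finite sum to bound oracle complexity.

## 3 Our Contribution

**Algorithm Design.** One selected client runs clipped gradient steps with Gaussian noise. The stepsize does not shrink with the number of steps. The server tests the endpoint using gradient queries only.

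**Theoretical Analysis.** Our bound is never worse in order than that of PP-EFLS or minibatch SGD. When $r\beta\ll1$, it saves a factor $1/(r\beta)$ over minibatch SGD, up to logarithms. To our knowledge, this is the first polynomial saving under these assumptions that holds for arbitrarily many clients. Only $f$ needs to be smooth.

**Lower Bound.** The factor $\min\{1,d\beta\}$ is optimal up to logarithms when $d=\widetilde\Omega(T)$ and there are enough clients. This holds even with smooth clients, exact gradients, full participation and unlimited messages.

## 4 Preliminaries

**Assumption 1 (Smoothness).** Each $f_m$ is differentiable, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Bounded gap).** The minimum $f^*$ of $f$ is attained, and $f(x^0)-f^*\le\Delta$.

**Assumption 3 (Similarity).** For all $x$,
$$\frac1M\sum_m\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2.$$

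**Assumption 4 (Noise).** The stochastic gradient $\nabla f_m(x,\xi)$ has mean $\nabla f_m(x)$ and variance at most $\sigma^2$.

These are the assumptions stated for PP-EFLS. Its proof also applies smoothness to each $f_m$, which ours does not.

A *call* by client $m$ at $x$ returns $(\eta/q_m)\nabla f_m(x,\xi)$, with fresh independent $\xi$ and $\eta\sim\mathrm{Be}(q_m)$. In a *round*, the server broadcasts, each contacted client makes at most $\tau$ calls, and these clients upload. Every algorithm uses at least one round.

In each round, a *selection rule* supplies a probability vector $\pi$ with $\pi_m\le\alpha/M$. It may depend arbitrarily on the past.

An *effective dimension* is any $r\in[1,d]$ such that, for $\zeta\sim\mathcal N(0,I_d)$,

$$\mathbb E f(x+\sqrt s\,\zeta)\le f(x)+rLs/2\qquad\text{for all }x\text{ and }s>0.\tag{2}$$

This is not an additional assumption, because smoothness gives (2) with $r=d$. For $f\in C^2$, the heat equation gives (2) whenever $\operatorname{tr}\nabla^2f\le rL$ everywhere. For example, consider a linear predictor with features of norm at most one and a $C^2$ loss whose second derivative lies in $[-1,1]$. It admits $L=r=1$ in every dimension.

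Write $q=\min_mq_m$ and
$$T=\frac{L\Delta}{\varepsilon^2},\qquad \beta=\delta_1+\frac{\delta_2}{\varepsilon^2},\qquad \nu=\frac{\sigma^2/\varepsilon^2+4(1-q)(1+\beta)}{q},\qquad \bar r=r+\log(e+T).$$
We assume $T\ge1$. All constants in $O(\cdot)$ are absolute.

## 5 Algorithm and Theoretical Analysis

**Description.** Replacing $f_m(x)$ by $(L/\varepsilon^2)f_m(\varepsilon x/L)$ makes $L=\varepsilon=1$ and preserves $T,\beta,\nu,r$. The algorithm, Lemma 1 and Appendices A–C use these units. Let $\operatorname{clip}(g)=g/\max\{1,\|g\|\}$.

The one-round operation $\mathrm{Probe}(w,w')$ estimates the mean gradient on a segment. A client makes one call at each point $w+\frac{t-1/2}{\tau}(w'-w)$, $1\le t\le\tau$, and uploads the average. A *full* probe averages these vectors over all clients. A *sampled* probe uses one client, freshly drawn from the current $\pi$.

> **Algorithm 1: Masked local steps**
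>
> **Parameters:** $N$, $v$, $b=\lfloor\tau/N\rfloor$, $S=\lceil10T/N\rceil$, $k=\lceil\log_2(1080T^2)\rceil$.
>
> 1. Set $x=x^0$ and repeat the following *cycle* $S$ times.
>    - Draw $m\sim\pi$. Starting from $x_0=x$, client $m$ computes, for $i=1,\dots,N$,
>    $$z_i=x_{i-1}+\sqrt v\,\zeta_i,\qquad x_i=z_i-\operatorname{clip}(G_i(z_i)).$$
>    Here the $\zeta_i$ are independent standard Gaussians, and $G_i$ averages $b$ fresh calls.
>    - The client uploads $y=x_N$, $u=x+\sqrt v\sum_i\zeta_i$, and a candidate $\hat z$ drawn uniformly from $z_1,\dots,z_N$.
>    - Set $u'=u-\mathrm{Probe}(u,u)$.
>    - Set $x=y$ if $\langle\mathrm{Probe}(u',y),y-u'\rangle\le0$. Otherwise set $x=u'$.
> 2. Choose $\hat x$ uniformly among the $S$ candidates, and run $\mathrm{Probe}(\hat x,\hat x)$ $k$ times.
> 3. Return $\hat x$ if more than half of the results have norm at most 9. Otherwise restart from step 1.

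**The comparison point.** In high dimension the accumulated noise can be very long, so comparing $f(y)$ with $f(x)$ through gradients would be expensive. The point $u$ carries the same noise as $y$, and $\|y-u\|\le N$ in every dimension.

**Analysis.** Define
$$\varrho=\bar r\alpha\beta+\sqrt{\frac{\bar r\nu}{\tau}}+\frac1\tau$$
for full probes, and add $\sqrt{\alpha\delta_1}$ to $\varrho$ for sampled probes. Let $\kappa>0$ be a sufficiently small absolute constant. When $\varrho\le\kappa^2$, choose

$$v=\kappa/\bar r,\qquad N=\lfloor\min\{T,\kappa^2/\varrho\}\rfloor.\tag{3}$$

The main lemma says that one client can decrease the global objective for $N$ consecutive steps.

**Lemma 1.** *Suppose Assumptions 1–4 hold, $\varrho\le\kappa^2$, and the parameters satisfy (3). Conditionally on the history before a cycle, with probability at least $1/2$,*

$$f(y)\le f(x)+N-\frac12\sum_{i=1}^N\|\nabla f(z_i)\|.\tag{4}$$

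The proof compares the client's trajectory with one driven by $\nabla f$. We compute the relative entropy along the latter. That trajectory is independent of the client, so Assumption 3 applies to it.

**Theorem 1.** *Under the conditions of Lemma 1, for every selection rule, Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le101\varepsilon^2$. Its expected number of rounds is*
$$O\big(\varrho T+\log(e+T)\big).$$
*With sampled probes, each round has one upload of at most three vectors.*

Running the method with $\varepsilon/11$ gives accuracy $\varepsilon^2$ and changes only constants. With sampled probes, the method never synchronizes all clients, and its upload count is independent of $M$.

A PP-EFLS epoch has about $1/p$ iterations of $l$ local steps and ends with uploads from all clients. We can use such an epoch as one round, with $\tau=\lceil1/p\rceil l$, and draw our client uniformly.

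**Corollary 1.** *Under Assumptions 1–4, accuracy $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ is attainable in an expected number of epochs*

$$O\left(\log(e+T)+T\min\Big\{1,\ \bar r\beta+\sqrt{\frac{\bar r\nu}{\tau}}+\frac1\tau\Big\}+\frac{T\nu}{M\tau}\right),\tag{5}$$

*with at most $M$ uploads per epoch. The method is Algorithm 1 when its condition holds, and minibatch SGD otherwise.*

The epoch bound given by the PP-EFLS theorem is at least of order

$$\frac{T}{pq}\left[\alpha(1+\delta_1)+\Big(1+\frac\alpha l\Big)\frac{\delta_2+\sigma^2/l}{\varepsilon^2}\right].\tag{6}$$

Its corollary prints $\delta_1$ in place of $1+\delta_1$, but its stepsize restriction requires the latter. Bound (5) is always at most a constant times (6). The branch with value $1$ in (5) is the usual minibatch bound, and the other branch is new.

For example, take $L\Delta=1$, $r=O(1)$, $\delta_1=0$ and $\delta_2=\varepsilon^3$. With enough local steps, (5) is $\widetilde O(\varepsilon^{-1})$, while (6) and the minibatch bound are at least of order $\varepsilon^{-2}$.

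We next show that the dimension factor is necessary. Put $\Lambda=\log(edM\tau)$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose $M\min\{1,\beta\}\ge C\Lambda^2$ and*

$$1\le K\le\frac c{\Lambda^2}\min\Big\{T,\frac d\Lambda\Big\}\min\Big\{1,\frac{d\beta}{\Lambda^3}\Big\}.\tag{7}$$

*There is a distribution over problems on $\mathbb R^d$ satisfying Assumptions 1–3, with every $f_m$ being $L$-smooth, on which every randomized $K$-round algorithm has*
$$\Pr\big(\|\nabla f(\hat x)\|\ge2\varepsilon\big)\ge3/4.$$
*This holds even if calls return exact values and gradients, all clients participate, and messages are unrestricted.*

Some condition on $M$ is needed. If $M\beta$ is a small constant, every client's gradient is accurate everywhere, and one client can solve the problem alone.

**Corollary 2.** *Suppose all clients may be contacted, and*
$$d\ge T\Lambda,\qquad M\min\{1,\beta\}\ge C\Lambda^2,\qquad \tau\ge\frac{1+d\nu}{\min\{1,d\beta\}^2}.$$
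*Up to powers of $\Lambda$, the minimax expected number of rounds under Assumptions 1–4 is*
$$1+\frac{L\Delta}{\varepsilon^2}\min\Big\{1,\ d\Big(\delta_1+\frac{\delta_2}{\varepsilon^2}\Big)\Big\}.$$

Adding unused coordinates to the hard instances gives the same statement with an integer effective dimension $r$ in place of $d$.

## 6 Conclusion

Under average similarity, local steps save a polynomial factor in communication when the product of heterogeneity and effective dimension is small. In the range of Corollary 2, this product determines the optimal saving up to logarithms.

The bounds do not match when $d$ is much smaller than $T$. We also do not claim optimal dependence on $\sigma$, $q$ or $\alpha$. The method needs bounds on the problem parameters, and we have neither optimized its constants nor tested it experimentally.

## A Auxiliary Notation and Facts

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following standard facts. The first is the dual form of Talagrand's transport inequality (Bobkov & Götze, 1999).

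**Proposition 1.** *Let $\zeta$ be a standard Gaussian vector.*

1. *If $g$ is continuous, bounded below and Gaussian-integrable, then*
$$\mathbb E\exp\Big(\inf_w\{g(\zeta+w)+\|w\|^2/2\}\Big)\le\exp(\mathbb Eg(\zeta)).$$
2. *If $g$ is $\sqrt v$-Lipschitz, then $\Pr(|g(\zeta)-\mathbb Eg(\zeta)|>1)\le2e^{-1/(2v)}$.*
3. *If $w$ is uniform on the unit sphere of an $n$-dimensional subspace, then $\Pr(|\langle w,z\rangle|>t\|z\|)\le2e^{-nt^2/2}$ for fixed $z$.*

Put $A(x)=\max\{1,\|\nabla f(x)\|\}$. Assumption 3 gives

$$\sum_m\pi_m\|\nabla f_m(x)-\nabla f(x)\|^2\le\alpha\big(\delta_1A(x)^2+\delta_2\big)\le\alpha\beta A(x)^2.\tag{8}$$

A call has mean $\nabla f_m(x)$ and variance $V_m(x)\le[\sigma^2+(1-q)\|\nabla f_m(x)\|^2]/q$. If $\alpha\beta\le1$, or if $\pi$ is uniform, it follows that

$$\sum_m\pi_mV_m(x)\le\nu A(x)^2.\tag{9}$$

For $a=\max\{1,\|g\|\}$ and $a'=\max\{1,\|g'\|\}$, we have
$$\operatorname{clip}(g')-\operatorname{clip}(g)=\frac{g'-g+(a-a')\operatorname{clip}(g')}{a}.$$
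Consequently,

$$\|\operatorname{clip}(g')-\operatorname{clip}(g)\|\le\frac{2\|g'-g\|}{\max\{1,\|g\|\}}.\tag{10}$$

## B Lemmas

Throughout this section, the conditions of Lemma 1 hold. In particular, $1\le N\le\min\{T,\kappa^2\tau\}$ and $\alpha\beta\le\kappa^2$. We first control the effect of the added noise.

**Lemma 2.** *Let $z=x+\sqrt s\,\zeta$ with $x$ fixed. For $0<\lambda\le1/(2s)$,*

$$\mathbb E\exp\Big(\lambda\big[f(z)-f(x)-sr/2\big]-\lambda^2s\|\nabla f(z)\|^2\Big)\le1.\tag{11}$$

*For $s=v$, with probability at least $1-1/(8N)$,*

$$f(z)\le f(x)+\tfrac14\|\nabla f(z)\|+\tfrac14.\tag{12}$$

*Proof.* Let $g(\zeta)=\lambda f(x+\sqrt s\,\zeta)$. Smoothness and $\lambda s\le1/2$ give
$$g(\zeta+w)+\tfrac12\|w\|^2\ge g(\zeta)-\lambda\sqrt s\,\|\nabla f(z)\|\|w\|+\tfrac14\|w\|^2\ge g(\zeta)-\lambda^2s\|\nabla f(z)\|^2.$$
Proposition 1(1) and (2) prove (11).

Now take $s=v$ and put $h=1+\mathbb E\|\nabla f(z)\|$. By Proposition 1(2), we have $h-2\le\|\nabla f(z)\|\le h$ except with probability $2e^{-1/(2v)}$. Apply Markov's inequality to (11) with $\lambda=1/(32vh)$. Outside a further event of probability $e^{-1/(1024v)}$,
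$$f(z)-f(x)\le\frac{vr}2+\lambda vh^2+\frac1{1024v\lambda}\le\frac\kappa2+\frac h{16}\le\frac\kappa2+\frac{\|\nabla f(z)\|+2}{16}.$$
This implies (12). The total failure probability is at most $3(e+T)^{-1/(1024\kappa)}$, which is at most $1/(8N)$ for small $\kappa$. ∎

**Proof of Lemma 1.** Let $\omega$ consist of the selected client and all its samples and availability indicators. It determines the functions $G_i(\cdot)$. Put $\mu=\alpha\beta+\nu/b$. By (8)–(10), for every fixed $z$,

$$\mathbb E_\omega\|\operatorname{clip}(G_i(z))-\operatorname{clip}(\nabla f(z))\|^2\le4\mu.\tag{13}$$

Since $b\ge\tau/(2N)$ and $N\varrho\le\kappa^2$,
$$\frac{N\mu}v\le\frac1\kappa\Big(N\bar r\alpha\beta+\frac{2N^2\bar r\nu}\tau\Big)\le3\kappa.$$

Let $\mathsf Q$ be the true law of $(\omega,z_1,\dots,z_N)$. Define a second law $\mathsf P$ with the same distribution of $(\omega,z_1)$, but with transitions
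$$z_{i+1}=z_i-\operatorname{clip}(\nabla f(z_i))+\sqrt v\,\zeta_{i+1}.$$
Under $\mathsf P$, the trajectory is independent of $\omega$. Given $\omega$, both laws have Gaussian transitions with covariance $vI$. The chain rule and (13) therefore give
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\frac1{2v}\sum_{i=1}^{N-1}\mathbb E_{\mathsf P}\|\operatorname{clip}(G_i(z_i))-\operatorname{clip}(\nabla f(z_i))\|^2\le\frac{2N\mu}v\le6\kappa.$$

Under both laws, set $y=z_N-\operatorname{clip}(G_N(z_N))$, so that (4) is the same event. We bound its probability under $\mathsf P$.

By (13), the last direction is within $1/4$ of $\operatorname{clip}(\nabla f(z_N))$, except with probability $64\mu\le192\kappa$. All earlier directions are exact. Note that $\langle g,\operatorname{clip}(g)\rangle\ge\|g\|-1/4$. Thus any $w$ with $\|w\|\le1$ and $\|w-\operatorname{clip}(\nabla f(z))\|\le1/4$ satisfies
$$f(z-w)\le f(z)-\langle\nabla f(z),w\rangle+\tfrac12\le f(z)-\tfrac34\|\nabla f(z)\|+\tfrac34.$$

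By Lemma 2, all $N$ noise steps satisfy (12), except with probability $1/8$. Adding the inequalities for the noise steps and the gradient steps yields (4). By Pinsker's inequality, its probability under $\mathsf Q$ is at least $7/8-192\kappa-\sqrt{3\kappa}\ge1/2$. ∎

The next two lemmas show that the server keeps the benefit of a successful run and loses little on an unsuccessful one.

**Lemma 3.** *Conditionally on the past, the root mean square error of $\mathrm{Probe}(w,w')$ as an estimate of $\int_0^1\nabla f(w+t(w'-w))\,dt$ is at most*
$$\kappa\Big(2+\frac{\|\nabla f(w)\|+\|w'-w\|}N\Big).$$

*Proof.* On the segment, $A$ is at most $\bar A=1+\|\nabla f(w)\|+\|w'-w\|$. There are three sources of error.

- Quadrature contributes at most $\|w'-w\|/\tau\le\kappa^2\bar A/N$.
- By (9) and independence, the calls contribute at most $\bar A\sqrt{\nu/\tau}\le\kappa^2\bar A/N$.
- For a sampled probe, (8) and Jensen's inequality bound the client's contribution by $\sqrt{\alpha\delta_2}+\sqrt{\alpha\delta_1}\,\bar A\le\kappa+\kappa^2\bar A/N$.

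Add these bounds and use $3\kappa\le1$. ∎

**Lemma 4.** *Let a cycle move from $x$ to $x^+$. Conditionally on the history before it,*
$$\mathbb Ef(x^+)\le f(x)-N\Big(\tfrac15-\Pr(\|\nabla f(\hat z)\|\le8)\Big).$$

*Proof.* Put $a=\|\nabla f(u)\|$, and let $e_1,e_2$ be the errors of the two probes. Smoothness and Lemma 3 give
$$f(u')\le f(u)-\tfrac12a^2+\tfrac12\|e_1\|^2,\qquad \mathbb E[\|e_1\|^2\mid u,y]\le\kappa^2(2+a)^2.$$

Let $D=N+a+\|e_1\|$. Then $\|y-u'\|\le D$ and $\|\nabla f(u')\|\le2a+\|e_1\|$. By Lemma 3, the conditional root mean square of $e_2$ is at most $3\kappa D/N$.

The server's test estimates $f(y)-f(u')$ with error at most $D\|e_2\|$. Hence $f(x^+)\le\min\{f(y),f(u')\}+D\|e_2\|$. Taking expectations gives

$$\mathbb E[f(x^+)\mid u,y]\le\min\{f(y),f(u)-a^2/2\}+O(\kappa)(N+a^2).\tag{14}$$

Set $Z=(f(u)-f(x)-a^2/8)_+$. The point $u$ is Gaussian with mean $x$ and covariance $NvI$. Apply (11) with $s=Nv$ and $\lambda=1/(8Nv)$, and use $t_+\le e^t$. This yields
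$$\mathbb EZ\le Nvr/2+8Nv\le9\kappa N.$$

Let $\mathcal D$ be the event $f(y)\le f(x)-N$. Then
$$\min\{f(y),f(u)-a^2/2\}-f(x)\le Z-\max\{N\mathbf 1_{\mathcal D},\tfrac38a^2\}\le Z-\tfrac N2\mathbf 1_{\mathcal D}-\tfrac3{16}a^2.$$
For small $\kappa$, the last term absorbs the term $O(\kappa)a^2$ in (14). Therefore
$$\mathbb Ef(x^+)\le f(x)-\tfrac N2\Pr(\mathcal D)+\tfrac N{20}.$$

If (4) holds and $\mathcal D$ does not, the average of $\|\nabla f(z_i)\|$ is below 4. At least half of these norms are then at most 8. Lemma 1 thus gives
$$\Pr(\mathcal D)+2\Pr(\|\nabla f(\hat z)\|\le8)\ge1/2.$$
Substituting this bound finishes the proof. ∎

## C Masked Local Steps, Non-Convex

**Proof of Theorem 1.** Call one execution of steps 1–3 a *trial*, and condition on all earlier trials. Summing Lemma 4 over the $S$ cycles shows that the chosen candidate satisfies

$$\Pr(\|\nabla f(\hat x)\|\le8)\ge\frac15-\frac T{SN}\ge\frac1{10}.\tag{15}$$

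We also need a crude second-moment bound. Since $SN\le11T$, Lemma 4 gives $\mathbb Ef(x)-f^*\le12T$ at the start of every cycle. Each $z_i$ is within distance $N$ of $x+\sqrt v\sum_{j\le i}\zeta_j$. Using (2) and $\|\nabla f\|^2\le2(f-f^*)$, the candidate satisfies

$$\mathbb E\|\nabla f(\hat x)\|^2\le4(12T+N)+2N^2\le54T^2.\tag{16}$$

Let $a=\|\nabla f(\hat x)\|$. Each validation probe has root mean square error at most $\kappa(2+a)$. Suppose $a\le8$ or $a>10$. Then its norm falls on the wrong side of 9 with conditional probability at most $144\kappa^2\le1/16$. The majority decision is wrong with probability at most $2^k16^{-k/2}=2^{-k}$.

By (15), each trial is accepted with probability at least $1/20$. The expected number of trials is therefore at most 20. Summing (16) over the trials that are run, the returned point satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le100+20\cdot54T^2\,2^{-k}\le101.$$
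Finally, a trial takes $3S+k=O(\varrho T+\log(e+T))$ rounds. ∎

**Proof of Corollary 1.** Use uniform selection and full probes. If Theorem 1 applies at accuracy $\varepsilon/11$, it gives (5).

Otherwise, the minimum in (5) is at least an absolute constant, and we run minibatch SGD. Put $\lambda=\nu/(M\tau)$ and use stepsize $\gamma=1/(1+4\lambda)$. By (9),
$$\mathbb Ef(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac{\gamma^2\lambda}2\big(1+\|\nabla f(x)\|^2\big)\le f(x)-\frac{3\gamma}8\|\nabla f(x)\|^2+\frac\gamma8.$$
After $\lceil4T/\gamma\rceil$ rounds, a uniformly chosen iterate has expected squared gradient norm at most 1. ∎

## D Lower Bound

Notation introduced in this section is local to it. We take $x^0=0$.

The hard function is a sequence of short chains. Each chain is locked for one group of clients. A member of that group sees the first direction with a small private tilt. The tilt doubles along the chain, and the last link is hidden from that client.

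### D.1 One locked chain

Fix smooth nondecreasing functions $\Psi,\Phi\ge0$ such that:

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$;
- $\Phi$ is constant on $(-\infty,-2]$ and on $[3,\infty)$, and $\Phi'\ge3$ on $[-1,2]$.

Put $g(s,t)=-\Psi(s)\Phi(t)$ and $\chi(t)=1-\Psi(2|t|)$. Thus $\chi=1$ on $[-1/2,1/2]$ and $\chi=0$ outside $(-1,1)$.

For $J\ge2$, $a\in\mathbb R^J$, $y\in\mathbb R^{J-1}$ and $1\le j<J$, define
$$\theta_j=2^{j-J},\qquad \tilde a_j=a_j+\theta_jy_j,\qquad \psi_j=\chi\big(4(y_j-\theta_ja_j)/\theta_j\big).$$
Set $a_0=\tilde a_0=2$ and $\psi_0=1$. The open and locked chains are
$$\Gamma(a)=\sum_{j=1}^Jg(a_{j-1},a_j),$$
$$\widetilde\Gamma(a,y)=\Gamma(a)+\sum_{j=1}^{J-1}\psi_{j-1}\psi_j\big[g(\tilde a_{j-1},\tilde a_j)-g(a_{j-1},a_j)\big]-\psi_{J-1}g(a_{J-1},a_J).$$

**Lemma 5.** *Both chains have Hessian norm $O(1)$, and*

$$|\widetilde\Gamma-\Gamma|+\|\nabla(\widetilde\Gamma-\Gamma)\|=O(\min\{1,\theta_1+\|y\|\}).\tag{17}$$

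*If $|y_j-\theta_ja_j|\le\theta_1/8$ for all $j<J$, then $\widetilde\Gamma=\sum_{j<J}g(\tilde a_{j-1},\tilde a_j)$.*

*Proof.* On the support of $\psi_j$, we have $|\tilde a_j-(1+\theta_j^2)a_j|\le\theta_j^2/4$. If $|a_j|\ge4$, then $a_j$ and $\tilde a_j$ lie in the same half-line on which $\Psi$ and $\Phi$ are constant. Otherwise $|\tilde a_j-a_j|\le5\theta_j^2$.

Hence, on the support of $\psi_{j-1}\psi_j$, the $j$th bracket has value $O(\theta_j^2)$, gradient $O(\theta_j)$ and Hessian $O(1)$. The factor $\psi_{j-1}\psi_j$ has gradient $O(\theta_j^{-1})$ and Hessian $O(\theta_j^{-2})$. Their product has value and gradient $O(\theta_j)$, and Hessian $O(1)$. The final correction obeys the same bounds, with index $J$ and $\theta_J=1$.

Terms whose indices have equal parity involve disjoint variables. This proves the Hessian bounds.

For $j\ge2$, the support of correction $j$ lies in $\operatorname{supp}\psi_{j-1}\cap\{a_{j-1}\ge1/2\}$. Indeed, on $\operatorname{supp}\psi_{j-1}$, the inequality $a_{j-1}<1/2$ implies $\tilde a_{j-1}<1$. On the support of the correction we thus have $y_{j-1}\ge\theta_{j-1}/4$, so $\theta_j\le8\|y\|$. Summing the geometric sequence over these indices gives (17).

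Under the last hypothesis, every $\psi_j$ equals 1, and the stated identity follows. ∎

### D.2 The instance

Let $\bar\beta=\min\{1,\beta\}$. We choose large absolute constants $C_1,C_2,C$, and then a small $c_0$. Set
$$B=\Big\lfloor\frac{c_0}{\Lambda^2}\min\Big\{T,\frac d\Lambda\Big\}\Big\rfloor,\qquad Q=\Big\lceil\frac{C\Lambda^3}{d\bar\beta}\Big\rceil,$$
$$R_0=C_1\Lambda,\qquad R=C_2\Lambda\sqrt B,\qquad t=4\sqrt{\Lambda/d}.$$

For sufficiently small $c$, condition (7) gives $d\ge\Lambda^3/c_0$ and $KQ<B$. The hypothesis on $M$ then gives $Q\le M$. Let $J$ be the largest integer with $\theta_1=2^{1-J}\ge16R_0t$. For small $c_0$,

$$2\le J\le\Lambda,\qquad BJ\le d/4,\qquad 2Rt<1/8,\qquad \theta_1^2=O(\Lambda^3/d).\tag{18}$$

Split the clients into $Q$ groups of size at most $2M/Q$, indexed modulo $Q$. Within each group, distribute the clients as evenly as possible among $n=\lfloor d/(4J)\rfloor$ types.

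Draw blocks $i=1,\dots,B$ in order. Let $E_{i-1}$ be the span of the $e$-vectors of earlier blocks. Given the earlier blocks, block $i$ is a uniformly random orthonormal system in $E_{i-1}^\perp$. It consists of $e_{i,1},\dots,e_{i,J}$ and, for each type $h$, vectors $u_{i,h,1},\dots,u_{i,h,J-1}$.

For $z\in\mathbb R^d$, let $z_i$ be its projection onto $E_{i-1}^\perp$. Put $s_i=\langle e_{i,J},z\rangle$ and $s_0=2$. For a client $m$ of type $h$, write
$$a^i=(\langle e_{i,j},z\rangle)_{j\le J},\qquad y^{i,m}=(\langle u_{i,h,j},z\rangle)_{j<J}.$$

Let $\Gamma_i=\Gamma(a^i)$. Let $\Gamma_{i,m}=\widetilde\Gamma(a^i,y^{i,m})$ if $m$ belongs to group $i\bmod Q$, and $\Gamma_{i,m}=\Gamma_i$ otherwise. Define
$$\omega_i=\Psi(s_{i-1})\,\chi\Big(\sum_{i'\ge i}\Psi(8s_{i'})^2\Big),$$

$$F_m(z)=\sum_{i=1}^B\Psi(s_{i-1})\Gamma_i+\sum_{i=1}^B\omega_i\big[\chi(\|z_i\|/R_0)\,\Gamma_{i,m}-\Gamma_i\big].\tag{19}$$

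Let $F^0$ be the same function with every $\Gamma_{i,m}$ replaced by $\Gamma_i$.

**Lemma 6.** *For every realization of the blocks:*

1. *$|F_m|=O(B\Lambda)$, $\|\nabla F_m\|=O(\Lambda\sqrt B)$ and $\|\nabla^2F_m\|=O(\Lambda)$.*
2. *If $s_B<2$, then $\|z+\nabla F^0(z)\|\ge1$.*
3. *The quantity $\frac1M\sum_m\|\nabla F_m-\nabla F^0\|^2$ is $O(\bar\beta/C)$, and vanishes when $s_B>1/4$.*

*Proof.* On $\operatorname{supp}\omega_i$, we have $s_{i-1}\ge1$ and $s_{i'}\le1/4$ for all $i'\ge i$. These closed supports are therefore disjoint. The sum $\Sigma$ inside $\omega_i$ has gradient $O(\sqrt\Sigma)$ and Hessian $O(1)$. Since $\chi$ vanishes beyond 1, the first two derivatives of $\omega_i$ are $O(1)$.

(1) By Lemma 5, each summand in (19) has value, gradient and Hessian $O(J)$, uniformly for $R_0\ge1$. In the first sum, terms of equal parity depend on orthogonal coordinates. In the second sum, at most one term is present near any point. The bounds follow from $J\le\Lambda$.

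(2) Suppose first that $z\in\operatorname{supp}\omega_i$ and $\|z_i\|\ge R_0/2$. Later terms of the first sum vanish near $z$, and earlier terms have gradients in $E_{i-1}$. The projection of $z+\nabla F^0(z)$ onto $E_{i-1}^\perp$ thus has norm at least $R_0/2-O(\Lambda)$. This is at least 1 for large $C_1$.

In every other case, the second sum in $F^0$ vanishes near $z$. Take the first pair $(i,j)$, in lexicographic order, with $a^i_j<2$. The first sum is nonincreasing in each coordinate, term by term, and the link entering $a^i_j$ is fully active. Hence
$$\langle e_{i,j},z+\nabla F^0(z)\rangle\le a^i_j-\Phi'(a^i_j)\le-1.$$

(3) The gradient difference can be nonzero only if $z\in\operatorname{supp}\omega_i$ for some $i$, $\|z_i\|\le R_0$, and $m$ belongs to group $i\bmod Q$. In particular, $s_B\le1/4$. By (17), its norm is then $O(\theta_1+\|y^{i,m}\|)$.

Each type occurs at most $1+2M/(Qn)$ times in the group. By Bessel's inequality, the sum of $\|y^{i,m}\|^2$ over the group is at most $(1+2M/(Qn))R_0^2$. The required average is therefore
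$$O\Big(\frac{\theta_1^2}Q+\frac{R_0^2}M+\frac{R_0^2}{Qn}\Big)=O\Big(\frac{\Lambda^3}{Qd}+\frac{\Lambda^2}M\Big)=O(\bar\beta/C).\qquad∎$$

To handle unbounded queries, put
$$\rho(x)=\chi\big(\|x\|/(2R)\big)x,\qquad \phi_m(x)=F_m(\rho(x))+\tfrac12\|x\|^2,\qquad \phi=\frac1M\sum_m\phi_m.$$
The map $\rho$ is the identity on the ball of radius $R$. It satisfies $\|\rho\|\le2R$, $\|D\rho\|=O(1)$ and $\|D^2\rho\|=O(1/R)$. Each $\phi_m$ is therefore $L_0$-smooth with $L_0=O(\Lambda)$. Also, $\phi$ is coercive and $\phi(0)-\min\phi=O(B\Lambda)$.

We claim that

$$s_B(\rho(x))<2\quad\Longrightarrow\quad\|\nabla\phi(x)\|\ge1/2.\tag{20}$$

For $\|x\|\le R$, this follows from Lemma 6(2), Lemma 6(3) and Jensen's inequality, with $C$ large. For $\|x\|>R$, we have $\|\nabla\phi(x)\|\ge R-O(\Lambda\sqrt B)\ge1/2$, with $C_2$ large.

Finally, set
$$f_m(x)=\frac{16\varepsilon^2L_0}{L}\,\phi_m\Big(\frac{Lx}{4\varepsilon L_0}\Big).$$
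These functions are $L$-smooth, and their gradients are $4\varepsilon\nabla\phi_m$. The initial gap is $O(\varepsilon^2B\Lambda^2/L)$, which is at most $\Delta$ for small $c_0$.

By Lemma 6(3), the average squared gradient dissimilarity is at most $\bar\beta\varepsilon^2$ for large $C$. Wherever it is nonzero, (20) gives $\|\nabla f\|\ge2\varepsilon$, so $\bar\beta\varepsilon^2\le\delta_1\|\nabla f\|^2+\delta_2$. Thus Assumptions 1–3 hold.

### D.3 Proof of Theorem 2

We work with $\phi_m$ and fix the algorithm's internal randomness. In round $k\in\{0,\dots,K-1\}$, exactly one block $i\in\{kQ+1,\dots,(k+1)Q\}$ is locked for client $m$. If its type is $h$, define for $j<J$
$$\tilde e_j=\frac{e_{i,j}+\theta_ju_{i,h,j}}{\sqrt{1+\theta_j^2}},\qquad \tilde u_j=\frac{u_{i,h,j}-\theta_je_{i,j}}{\sqrt{1+\theta_j^2}}.$$

Define a substitute $F_m^{(i)}$ for $F_m$ as follows. Keep the terms of (19) with index below $i$, and delete $s_i,\dots,s_B$ from the sums in their weights. Then add
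$$\Psi(s_{i-1})\,\chi(\|z_i\|/R_0)\sum_{j<J}g(\tilde a_{j-1},\tilde a_j),\qquad \tilde a_j=\sqrt{1+\theta_j^2}\,\langle\tilde e_j,z\rangle,\quad\tilde a_0=2.$$
This function is determined by the blocks before $i$ and the vectors $\tilde e_j$.

It agrees with $F_m$ near every $z$ satisfying

$$|s_{i'}|<1/8\quad(i'\ge i),\qquad |\langle\tilde u_j,z\rangle|\le t\|z_i\|\quad(j<J).\tag{21}$$

To see this, note that the first condition switches off all later blocks. It also makes the deleted summands zero and gives $\omega_i=\Psi(s_{i-1})$. Block $i$ therefore contributes $\Psi(s_{i-1})\chi(\|z_i\|/R_0)\Gamma_{i,m}$.

If $\|z_i\|>R_0$, this contribution vanishes nearby, as does its substitute. Otherwise, the second condition gives
$$|y^{i,m}_j-\theta_ja^i_j|<2tR_0\le\theta_1/8,$$
and Lemma 5 proves the agreement.

Now consider an auxiliary run in which all calls are answered using these substitutes in place of $F_m$. Everything communicated before round $k$ depends only on the first $kQ$ blocks. Hence all queries of client $m$ in round $k$ are determined by the blocks before $i$ and its vectors $\tilde e_j$.

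Passing from $(e_{i,j},u_{i,h,j})$ to $(\tilde e_j,\tilde u_j)$ preserves the law of a uniformly random orthonormal system. Given the client's information, each $\tilde u_j$, and also $e_{i,J}$, is thus uniform on the unit sphere of a subspace of $E_{i-1}^\perp$ of dimension at least $d/2$.

For $i'>i$, the vector $e_{i',J}$ is uniform on the unit sphere of $E_{i'-1}^\perp$ given the earlier blocks, and these blocks determine the queries. Likewise, the output is determined by the first $KQ<B$ blocks.

Apply Proposition 1(3) to these vectors and the points $z=\rho(x)$, using $z_i$ for the vectors $\tilde u_j$. Recall that $\|z\|t\le2Rt<1/8$. There are at most $KM\tau(B+J)+1\le d^2M\tau$ inequalities to check. Except with probability
$$2d^2M\tau\,e^{-dt^2/4}=2d^2M\tau\,e^{-4\Lambda}<1/4,$$
every query satisfies (21), and the output has $|s_B|<1/8$.

On this event, induction over the calls shows that the auxiliary and true runs coincide. By (20), the rescaled output satisfies $\|\nabla f(\hat x)\|\ge2\varepsilon$. Averaging over the internal randomness completes the proof. ∎

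**Proof of Corollary 2.** Take $r=d$ in (5). The hypotheses give $\bar r=O(d)$ and make every term involving $\tau$ of order at most $T\min\{1,d\beta\}$. This proves the upper bound.

For the lower bound, an exact oracle satisfies Assumption 4, and availability failures can be simulated with internal randomness. Let $K$ be the integer part of the right-hand side of (7). If $K=0$, the claim follows from the first round.

Otherwise, suppose an algorithm uses at most $K/4$ rounds in expectation on every instance. It stops within $K$ rounds with probability at least $3/4$. Apply Theorem 2 to its truncation after $K$ rounds. On the random instance, the original algorithm then has $\|\nabla f(\hat x)\|\ge2\varepsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$ on some instance, so the algorithm does not reach the required accuracy. ∎
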